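# Statistics versus Replication in Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame, Koutris and Suciu showed that $p$ servers need to replicate a matching database about $p^{1-1/\tau^*}$ times to compute a connected conjunctive query in one round, where $\tau^*$ is the fractional covering number of the query. We ask how many bits of *statistics*, known in advance to all servers, are needed to lower the replication to $p^\varepsilon$, for $0<\varepsilon<1-1/\tau^*$. We consider full queries without self-joins or unary atoms, take the number $n$ of tuples per relation to be a large power of $p$, and ignore factors $p^\delta$ for arbitrarily small $\delta$.

Statistics that only steer the routing of tuples, or that the input servers compute by talking to each other, need $\Omega(n)$ bits. Coded statistics do polynomially better: $n/p^{\varepsilon/(r-1)}$ bits suffice if the query has a hash-join plan of depth $r$. We prove that every algorithm needs $n/p^{\varepsilon}$ bits, even with arbitrary messages and two-sided error. The bounds meet at depth two, which includes triangles, cliques, and queries with every possible value of $\tau^*>1$. For larger depth we determine the tradeoff of every query within a restricted class of *view-based* algorithms. The unrestricted case remains open.

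## 1 Introduction

A query engine rarely moves data blindly. Before a distributed join starts, it consults cardinalities, histograms, samples, filters or indexes. Such statistics are useful because they are much smaller than the data, so that every server can be given a copy. This paper studies how much communication a summary of a given size can save.

We work in the Massively Parallel Communication (MPC) model of Beame, Koutris and Suciu [3]. An input of $N$ bits is processed by $p$ servers, each of which may receive $O(N/p^{1-\varepsilon})$ bits in a round. They proved that, on matching databases, the least *space exponent* $\varepsilon$ for computing a connected query $q$ in one round is $1-1/\tau^*(q)$, and that the HyperCube algorithm attains it. Their lower bound lets the server holding a relation compute any statistics of that relation. However, it must choose its messages knowing nothing about the other relations.

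**Models with statistics.** Later work gives all servers the cardinalities of the relations, their heavy hitters, or their degrees [4, 7, 8]. These statistics are the same for all matching databases of a given size, so they leave the bound $1-1/\tau^*$ in place. At the other extreme, $O(n\log p)$ bits can name a destination for every tuple and remove all replication. We know of no result on the range in between. One might expect that nothing is gained until the statistics hold about one bit per tuple. We show that this is true for two natural kinds of statistics, and false in general.

**Our model and results.** We allow the statistics to be any $B$-bit function of the database. Queries are full and connected, with no self-joins or unary atoms, and inputs are matching databases with $n$ tuples per relation. Call $(\varepsilon,\beta)$ *achievable* if one round suffices with load $n/p^{1-\varepsilon}$ and $n/p^\beta$ bits of statistics, up to factors $p^\delta$, when $n$ is a large enough power of $p$. Let $r(q)$, the *depth* of $q$, be the least depth of a plan for $q$ made of hash joins. Section 2 has the precise definitions.

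**Theorem 1.1.** *Let $0<\varepsilon<1-1/\tau^*(q)$. If $\beta\le\varepsilon/(r(q)-1)$, then $(\varepsilon,\beta)$ is achievable. If $\beta>\varepsilon$, it is not. In particular, for a query of depth two, $(\varepsilon,\beta)$ is achievable if and only if $\beta\le\varepsilon$.*

Thus, at depth two and below the HyperCube load, the optimal product of load and statistics size is about $n^2/p$, whatever the query. There is a gain even if the statistics are charged to the load of every server. The space exponent of a depth-two query is then exactly $\min(1/2,\,1-1/\tau^*)$. For example, the $k$-clique query with $k\ge4$ needs load about $n/\sqrt p$ instead of $n/p^{2/k}$.

The lower bound also says something new about the original model. Below the HyperCube load, [3] shows a polynomially small failure probability and [4] a constant one, both for servers that report only answers they are certain of. For $\varepsilon<1-1/\tau^*$, we show that the success probability is at most $2^{-n/p^{\varepsilon+o(1)}}$ without that assumption. The exponent $\varepsilon$ here is optimal at depth two (Corollary 3.5).

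The savings in Theorem 1.1 require statistics that combine different relations and that the servers decode.

**Theorem 1.2.** *Let $0<\varepsilon<1-1/\tau^*(q)$, let $p$ be large and $n\ge p^2$. A one-round algorithm with load $n/p^{1-\varepsilon}$ needs $\Omega(n)$ bits of statistics if it uses them only to route tuples, or if they are the transcript of a protocol among the input servers. Under both restrictions, $O(n\log p)$ bits suffice for load $O(N/p)$.*

For larger depth, we close the gap in Theorem 1.1 for *view-based* algorithms. These may apply any code, linear or not, to the answers of subqueries, provided the code treats those answers as opaque strings. The tradeoff is given by a weighted covering number $\tau_{\varepsilon,\beta}(q)$ that interpolates between $\tau^*(q)$ and $r(q)$.

**Theorem 1.3.** *The pair $(\varepsilon,\beta)$ is achievable by view-based algorithms if and only if $\tau_{\varepsilon,\beta}(q)\le1$. If $q$ has $k$ variables, $\tau^*(q)>1$ and $\varepsilon<1/k$, this condition is $\beta\le\varepsilon/(r(q)-1)$.*

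We do not know whether the restriction can be dropped. We show that statistics can replace all rounds but the first of any constant-round MPC algorithm that runs on sufficiently many servers (Theorem 4.1). Dropping the restriction would therefore give multi-round lower bounds for arbitrary messages, which [3] obtains only for tuple-based algorithms.

Our upper bounds concern the size of the statistics and not the cost of computing them. The statistics are built from intermediate join results, so they are best viewed as a precomputed, compressed join index. The power of $p$ that $n$ must exceed is large.

**Related work in coding and complexity.** Our algorithms rest on the coded caching idea of Maddah-Ali and Niesen [10], in which one XOR serves many receivers. Li, Maddah-Ali, Yu and Avestimehr [9] used it to show that repeating each Map task $g$ times shrinks a multicast shuffle by a factor $g$. They also considered repeating Reduce tasks to prepare for later stages. This is the closest earlier work, and our depth-two algorithm is an application of its idea. The lower bound in [9] treats intermediate values as independent strings, as our view-based model does. The lower bound in Theorem 1.1 makes no such assumption.

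With polynomial replication, the schemes of [9, 10] need exponentially many packets. Shanmugam, Tulino and Dimakis [12] avoid this for relatively large caches, using graphs of Alon, Moitra and Sudakov [1]. We need a near-optimal rate for every polynomially small cache. We obtain it by combining the parity-based array of Yan, Cheng, Tang and Chen [15] with an error-correcting code, in the spirit of [1].

Statistics play the role of the common bits in Valiant's approach to circuit lower bounds [13]. Their relation to success probabilities appears in the guessing games of Riis [11]. Theorem 4.1 is analogous to Viola's simulation of bounded-depth circuits by succinct data structures [14]. Our lower bound uses the edge-packing argument of [3] and the density-restoring partitions of Göös, Pitassi and Watson [6].

## 2 Preliminaries

### 2.1 Massively Parallel Communication with Statistics

As in [3], each relation $S_j$ is held by its own *input server*. There are $p$ *workers*, and all servers share random bits and have unlimited computational power. On a database $I$, a one-round algorithm proceeds as follows.

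1. All servers are given *statistics* $\sigma\in\{0,1\}^B$, a function of $I$ and the random bits.
2. Each input server sends a private message to each worker. The *load* $L$ bounds the number of bits a worker receives in this step.
3. Each worker outputs a set of tuples.

The algorithm *succeeds* if the union of the outputs is $q(I)$. It *computes* $q$ if it succeeds with probability at least $2/3$ on every matching database. A failing run may output wrong tuples.

A pair $(\varepsilon,\beta)\in(0,1)^2$ is *achievable* if the following holds for every $\delta>0$ and every sufficiently large integer $c$: for all large $p$ and $n=p^c$, some algorithm computes $q$ with $L\le n/p^{1-\varepsilon-\delta}$ and $B\le n/p^{\beta-\delta}$.

### 2.2 Conjunctive Queries and Plans

We fix a full, connected conjunctive query $q$ without self-joins, with $k$ variables and atoms $S_1,\dots,S_\ell$, where $\ell\ge2$. Every atom has at least two variables, none repeated. Its fractional covering number $\tau^*$ equals the maximum weight of a fractional edge packing.

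In a *matching database*, every column of every relation is a permutation of $[n]$, and the input size is $N=\Theta(n\log n)$. A connected subquery then has at most $n$ answers, any two of which differ in every attribute. Logarithms are base 2. Hidden constants may depend on $q$ and on fixed parameters, but not on $n$ or $p$.

A *cover* of a connected subquery $q'$ is a set of proper connected subqueries whose union is $q'$. A *plan* is a tree with root $q$ and single atoms at the leaves, in which the children of each internal node form a cover of it. It is a *hash-join plan* if the children of each internal node have a common variable. The depth $r(q)$ is the least height of a hash-join plan. Such a plan runs in $r(q)$ rounds at space exponent 0, and $r(q)=1$ exactly when $\tau^*=1$ [3].

**The weighted covering number.** Fix $\varepsilon$ and $\beta$. We give each connected subquery a *cost* $\tau$ and a *price* $\pi$. For an atom, both are $1-\varepsilon$. Otherwise,

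$$
\tau(q')=\min_{\mathcal C}\ \min\Big\{\sum_x v_x \;:\; v\ge0,\ \sum_{x\in \mathrm{vars}(q'')}v_x\ge\pi(q'')\ \text{ for all } q''\in\mathcal C\Big\},\qquad \pi(q')=\tau(q')+\beta, \tag{1}
$$

where $\mathcal C$ ranges over the covers of $q'$. We write $\tau_{\varepsilon,\beta}(q)=\tau(q)$. The minimizing covers form an *optimal plan*. In this plan, the cost of a node is at least the price of each of its children.

Let $L_s$ denote the chain query with $s$ binary atoms.

**Lemma 2.1.** *Let $\alpha=1-\varepsilon$ and $r=r(q)$.*

*(a) $\tau_{\varepsilon,\beta}(q)\le\min\big(\alpha\tau^*,\ \alpha+(r-1)\beta\big)$.*

*(b) If $\varepsilon<1/k$, then $\tau_{\varepsilon,\beta}(q)\le1$ if and only if $(r-1)\beta\le\varepsilon$.*

*(c) If $\beta=\alpha$ and $s\ge2$, then $\tau_{\varepsilon,\beta}(L_s)=\alpha\lceil\log s\rceil$.*

*Proof.* (a) The cover by atoms gives $\alpha\tau^*$. If the members of a cover share a variable, the inner minimum in (1) is their largest price. Hence a hash-join plan of height $h$ gives the value $\alpha+(h-1)\beta$.

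(b) One direction is (a). For the other, suppose $\tau(q)\le1$, so that every node of an optimal plan has cost at most 1. At an internal node of cost $t$, some variable has weight at least $t/k$. If a child missed that variable, we would have $t(1-1/k)\ge\alpha>1-1/k$, which is impossible. So the optimal plan is a hash-join plan, and $\alpha+(r-1)\beta\le\tau(q)\le1$.

(c) A balanced binary plan gives the upper bound. For the lower bound, by induction a proper subchain with $s'$ atoms has price $\alpha(\lceil\log s'\rceil+1)$. Pass to a minimal subcover and order it from left to right. The members in odd positions are variable-disjoint, and so are those in even positions. One of these two families has lengths $s_i$ summing to at least $s/2$. Its total price is $\alpha$ times an integer that is at least $\log\prod_i 2s_i\ge\log\sum_i2s_i\ge\log s$. ∎

If some variable $x$ is such that every atom meets an atom containing $x$, then $r(q)\le2$. This holds for the query with one atom for each $a$-subset of $k$ variables, where $2\le a<k$. That query has $\tau^*=k/a$, so every rational value $\tau^*>1$ occurs at depth two.

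| Query | $\tau^*$ | Depth | Space exponent, $B=0$ | Space exponent, $B=L$ |
|---|---|---|---|---|
| Triangle | $3/2$ | $2$ | $1/3$ | $1/3$ |
| $k$-clique, $k\ge4$ | $k/2$ | $2$ | $1-2/k$ | $1/2$ |
| $\bigwedge_{i=1}^s R_i(z,x_i),S_i(x_i,y_i)$, $s\ge2$ | $s$ | $2$ | $1-1/s$ | $1/2$ |
| $L_s$, $s\ge5$ | $\lceil s/2\rceil$ | $\lceil\log s\rceil$ | $1-1/\lceil s/2\rceil$ | $1-1/\lceil\log s\rceil$ (view-based) |

*Table 1: The effect of statistics as large as the load. The last entry is proved optimal only among view-based algorithms.*

### 2.3 Input Distribution

Let $m=\lfloor n/2\rfloor$, and identify the domain with $[m]\times\{0,1\}$. If $n$ is odd, the leftover value forms a constant tuple in every relation, and we ignore it.

Choose independently a uniform permutation $\phi_x$ of $[m]$ for each variable $x$, and a uniform $b_j\in\{0,1\}^m$ for each atom. For $i\in[m]$, let $t_j(i)=(\phi_x(i))_{x\in\mathrm{vars}(S_j)}$. The *skeleton* of $S_j$ is $A_j=\{t_j(i):i\in[m]\}$, and its *labeling* $z_j\in\{0,1\}^{A_j}$ is given by $z_j(t_j(i))=b_j(i)$. The relation $S_j$ consists of the tuples

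$$
\big((e_1,\,h\oplus z_j(e)),\ (e_2,h),\ \dots,\ (e_a,h)\big),\qquad e=(e_1,\dots,e_a)\in A_j,\quad h\in\{0,1\}.
$$

This defines a distribution $\mu$ on matching databases. Each tuple of $S_j$ reveals one skeleton tuple and its label, so we identify $S_j$ with $(A_j,z_j)$. Call $i$ *live* if $b_j(i)=0$ for all $j$. A live index yields the answer $((\phi_x(i),0))_x$. We use two properties of $\mu$.

- **(P1)** Given all the $\phi_x$, the labelings $z_j$ are independent and uniform.
- **(P2)** Given $S_j$, the bijection $t_j:[m]\to A_j$ is uniform.

### 2.4 Finner's Inequality

We use the following inequality of Finner [5], a probabilistic form of the inequality of Friedgut used in [3]. Let $\xi_1,\xi_2,\dots$ be finitely many independent random variables. Let each event $E_j$ depend only on the $\xi_i$ with $i$ in a nonempty set $V_j$. If weights $f_j\ge0$ satisfy $\sum_{j:i\in V_j}f_j\le1$ for every $i$, then

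$$
\Pr\Big[\bigcap_jE_j\Big]\le\prod_j\Pr[E_j]^{f_j}. \tag{2}
$$

We also use the Chernoff bound: a sum of independent variables in $[0,b]$ with mean at most $s$ exceeds $2s$ with probability at most $e^{-s/(3b)}$.

## 3 Arbitrary Statistics

In this section we prove Theorems 1.1 and 1.2. We give the algorithm first and the lower bound second.

### 3.1 An Algorithm with Coded Statistics

**Example 3.1.** We apply the scheme of [9, 10] to the triangle $S_1(x_1,x_2),S_2(x_2,x_3),S_3(x_3,x_1)$. Hash each value of $x_2$ to a *set* of $g$ workers, and send them the tuples of $S_1$ and $S_2$ with that value. Hash each value of $x_1$ to a single worker, and send it the corresponding tuple of $S_3$.

Let $y_{T,u}$ list the tuples of $S_1\bowtie S_2$ whose $x_2$ hashes to the set $T$ and whose $x_1$ hashes to the worker $u$. All workers in $T$ can compute this list, and $u$ needs it. For each set $U$ of $g+1$ workers, the statistics contain $\bigoplus_{u\in U}y_{U\setminus\{u\},u}$. Each member of $U$ knows every term except the one it needs, so it recovers that term. If the lists are of similar length, the load is $O(gN/p)$ and the statistics have $O(N/g)$ bits.

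The example needs $n\gg\binom pg$ to balance the lists. The next proposition needs only polynomial $n$, and applies to all plans.

**Proposition 3.2.** *Suppose $\tau_{\varepsilon,\beta}(q)\le1$. For every $\delta>0$ there is a $c$ such that, for large $p$ and $n\ge p^c$, the query $q$ can be computed in one round with load $O(N/p^{1-\varepsilon-\delta})$ and $O(N/p^{\beta-\delta})$ bits of statistics. The failure probability is $e^{-\Omega(p)}$.*

By Lemma 2.1(a), this proves the upper bound in Theorem 1.1.

We first describe the code. Fix $0<\eta<1$ and integers $Q\ge2^{1/\eta}$ and $\Lambda\ge(2Q^2)^{1/\eta}$. Let $D=\lfloor\log_Qp\rfloor\ge1$, so that $Q^{\lfloor vD\rfloor}=\Theta(p^v)$ for $0\le v\le1$.

Name the workers by words $u\in[\Lambda]^D$, any two of which agree in at most $\eta D$ positions. Such names can be chosen greedily. Each choice excludes at most $2^D\Lambda^{(1-\eta)D}$ words, so we obtain at least $(\Lambda^\eta/2)^D\ge Q^{2D}>p$ names.

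Let $G$ be the set of vectors in $\mathbb Z_Q^\Lambda$ whose entries sum to zero. For $d\le D$, a *cell* is an element $g=(g_1,\dots,g_d)$ of $G^d$. There are at most $p^\Lambda$ cells. Position $i$ of $g$ is a *miss* for $u$ if $g_i[u_i]\ne0$. Worker $u$ *owns* $g$ if $g$ has at most $\eta D$ misses for $u$.

**Lemma 3.3.** *(a) Fix a worker and $d'$ positions. A uniformly random cell has at most $\eta D$ misses in these positions with probability at most $p^{2\eta}Q^{-d'}$.*

*(b) Let $y_{g,u}\in\{0,1\}^w$ be arbitrary strings, one for each cell and worker. They have an encoding of $Q^d|G|^dw$ bits with the following property. If worker $u$ knows $y_{g',u'}$ for all cells $g'$ that it owns and all $u'$, then it can recover $y_{g,u}$ for every cell $g$.*

*Proof.* (a) The entries $g_i[u_i]$ are independent and uniform in $\mathbb Z_Q$. A union bound over the set of misses gives $2^DQ^{\eta D-d'}\le p^{2\eta}Q^{-d'}$.

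(b) Define the *class* of $(g,u)$ to be the element of $(\mathbb Z_Q^\Lambda)^d$ obtained from $g$ by setting $g_i[u_i]$ to zero for every $i$. There are $Q^{\Lambda d}=Q^d|G|^d$ possible classes. For each one, the encoding holds the XOR of the strings in that class.

Let $(g',u')\ne(g,u)$ have the same class. The class and the worker determine the cell, because the entries of each $g_i$ sum to zero. Hence $u'\ne u$. Wherever $u'_i\ne u_i$, the entry $g'_i[u_i]$ equals the corresponding entry of the class, which is zero. So $g'$ has at most $\eta D$ misses for $u$, and $u$ owns it. Worker $u$ can therefore cancel every term of the XOR other than $y_{g,u}$. ∎

*Proof of Proposition 3.2.* We may assume $\delta<1$. Take $\eta=\delta/2$, $c=\Lambda+2$, and an optimal plan. All costs in the plan, and all prices of non-root nodes, are at most 1. For each internal node $q'$, with optimal weights $v$ in (1), we define which tuples of its children a worker *wants*. Different nodes use independent hash functions.

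- At the root we use HyperCube with shares $\lfloor p^{v_x}\rfloor$. That is, we hash each variable $x$ to $\lfloor p^{v_x}\rfloor$ buckets and assign the at most $p$ vectors of buckets to distinct workers. A worker wants the tuples that are consistent with its vector.
- At any other internal node, assign $\lfloor v_xD\rfloor$ positions to each variable $x$, for a total of $d\le\tau(q')D$. Each position has its own random function $[n]\to G$, applied to the value of its variable. This maps every tuple over $\mathrm{vars}(q')$ to a cell. A tuple of a child determines only the positions of its own variables. Worker $u$ wants it if at most $\eta D$ of these are misses for $u$.

By (1) and Lemma 3.3(a), a given worker wants a given tuple of a child $q''$ with probability $O(p^{2\eta-\pi(q'')})$.

In the communication round, each worker is sent the tuples that it wants at the leaves. Distinct tuples of a relation are hashed independently, so the load is $O(Np^{2\eta-1+\varepsilon})$ except with probability $e^{-\Omega(p)}$.

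For each internal node $q'$ other than the root, let the *packet* $y_{g,u}$ list the tuples of $q'(I)$ that have cell $g$ and that $u$ wants at the parent of $q'$. These tuples differ in every attribute. So the size of a packet is a sum of independent indicators, with mean at most

$$
s=\Theta\big(np^{2\eta-\pi(q')}/|G|^d\big),
$$

and we may take $s\ge p$. With probability $1-e^{-\Omega(p)}$, each of the $O(p^{\Lambda+1})$ packets has at most $2s$ tuples and fits in $w=O(s\log n)$ bits. We put the encoding of Lemma 3.3(b) into the statistics. Its length is

$$
Q^d|G|^dw=O\big(Np^{\tau(q')+2\eta-\pi(q')}\big)=O(N/p^{\beta-\delta}).
$$

Each worker now proceeds up the plan with no further communication. Suppose it has all the tuples that it wants from the children of a non-root node $q'$. If it owns the cell of a tuple of $q'(I)$, then it wants every projection of that tuple onto a child. It can therefore compute all packets of the cells that it owns. By Lemma 3.3(b), it recovers all the tuples of $q'(I)$ that it wants. At the root, each answer is found by the worker assigned to its vector of buckets. ∎

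### 3.2 A Lower Bound for Arbitrary Statistics

In the rest of Section 3, $c_0>0$ is a sufficiently small constant depending only on $q$, and we assume

$$
n\ge\frac{p\log p}{c_0},\qquad \frac np\le L\le\frac{c_0\,n}{p^{1/\tau^*}}. \tag{3}
$$

The upper limit is a factor $\Theta(\log n)$ below the HyperCube load in bits. This makes no difference to the exponents when $n=p^c$.

**Theorem 3.4.** *Assume (3). On an input drawn from $\mu$, every one-round algorithm with load $L$ and $B$ bits of statistics succeeds with probability at most $2^{B-\Omega(n^2/(pL))}$.*

With $L=n/p^{1-\varepsilon-\delta}$ and $\delta$ small, the theorem gives $B=\Omega(n/p^{\varepsilon+\delta})$. This proves the lower bound in Theorem 1.1. It also has the following consequence for the model of [3].

**Corollary 3.5.** *Let $0<\varepsilon<1-1/\tau^*$, $\delta>0$, and $n=p^c$, with $c$ and then $p$ large enough. Consider one-round algorithms without statistics and with load $N/p^{1-\varepsilon}$. Their best worst-case success probability is at most $2^{-n/p^{\varepsilon+\delta}}$. If $r(q)=2$, it is at least $2^{-n/p^{\varepsilon-\delta}}$.*

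*Proof.* The first claim is the case $B=0$ of the theorem. For the second, apply Proposition 3.2 to a pair $(\varepsilon',\varepsilon')$ with $\varepsilon'$ slightly below $\varepsilon$, and guess the statistics using the shared random bits. ∎

The proof in [3] counts the answers that a worker *knows*. That is not enough here, because once the statistics are fixed, workers report tuples that their messages do not imply. Each such guess is unlikely to be right, but Example 3.1 shows that the guesses of many workers can be right together. We first bound the answers that need no guess. We then show that a successful run involves a lucky guess, even after conditioning on separate events about each relation.

Put $\theta=2^{-\ell-3}$.

#### 3.2.1 Bounding the Covered Answers

For each atom $j$ and worker $u$, let $K_{ju}\subseteq A_j$ be a set determined by $S_j$ alone. An index $i\in[m]$ is *covered* if there is a worker $u$ with $t_j(i)\in K_{ju}$ for all $j$.

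**Lemma 3.6.** *If $|K_{ju}|\le9L$ always, then the probability that at least $\theta m$ indices are covered is at most $2^{-m}$.*

*Proof.* Let $h=\lceil\theta m\rceil$. Fix $h$ indices and a worker $u(i)$ for each. There are at most $2^mp^h$ such choices. Let $E_j$ be the event that $t_j(i)\in K_{j,u(i)}$ for all the chosen $i$. By (P2),

$$
\Pr[E_j]\le\frac{(9L)^h}{m(m-1)\cdots(m-h+1)}\le\Big(\frac{9eL}{m}\Big)^h.
$$

The event $E_j$ depends only on $b_j$ and on the $\phi_x$ with $x\in\mathrm{vars}(S_j)$. Applying (2) with an optimal fractional edge packing gives $\Pr[\bigcap_jE_j]\le(9eL/m)^{h\tau^*}$. For small $c_0$, (3) implies $p(9eL/m)^{\tau^*}\le4^{-1/\theta}$. The union bound is then at most $2^m4^{-h/\theta}\le2^{-m}$. ∎

#### 3.2.2 Bounding the Lucky Guesses

The next lemma is a form of the density-restoring partition of [6].

**Lemma 3.7.** *Let $X\subseteq\{0,1\}^A$ and $\gamma>0$. Suppose that, for every $J\subseteq A$, every pattern on $J$ occurs in at most $2^{-(\gamma+1/3)|J|}M$ points of $X$. Then $X$ has a partition in which each part $Y$ is constant on a set $F(Y)\subseteq A$ of fixed coordinates, and:*

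*(a) for $J\subseteq A\setminus F(Y)$, every pattern on $J$ occurs in at most $2^{-\gamma|J|}|Y|$ points of $Y$;*

*(b) for every $s\ge0$, the parts with $|F(Y)|>s$ contain at most $2^{-s/3}M$ points in total.*

*Proof.* Let $X'$ be the set of points not yet assigned. Choose a maximal set $F$, possibly empty, on which some pattern occurs in at least $2^{-\gamma|F|}|X'|$ points of $X'$. Make those points a part, and repeat. Maximality gives (a). The first time that $|F|>s$, we have $2^{-\gamma|F|}|X'|\le2^{-(\gamma+1/3)|F|}M$. So $|X'|\le2^{-s/3}M$, and $X'$ contains all the parts counted in (b). ∎

A *rectangle* is a set of databases $R=R_1\times\dots\times R_\ell$, where $R_j$ is a set of pairs $(A_j,z_j)$. The distribution $\mu$ need not be a product over the relations. However, (P1) implies the following.

> (∗) If $R_j$ is replaced by a subset that keeps at most a fraction $\rho$ of its labelings for every skeleton $A_j$, then the new rectangle has measure at most $\rho\,\mu(R)$.

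Fix a deterministic algorithm without statistics in which every message has at most $L$ bits. Let $W$ be the set of inputs on which it succeeds, and let $\zeta=\theta/(18\ell)$.

**Lemma 3.8.** *For every rectangle $R$, there are a set $E$ and a family $\mathcal R$ of rectangles that together cover $W\cap R$, such that*

$$
\mu(E)\le2^{-\zeta n},\qquad|\mathcal R|\le2^{3\ell L},\qquad\sum_{R'\in\mathcal R}\mu(R')\le2^{-\zeta n/p}\mu(R).
$$

*Proof.* *1. Two partitions.* For each $j$ and each skeleton $A_j$, apply Lemma 3.7 to $\{z:(A_j,z)\in R_j\}$ with $\gamma=2/3$ and $M=2^m$. Call the resulting parts *coarse*.

Next, for each worker $u$, split each coarse part $Y$ according to the message that input server $j$ sends to $u$. This gives at most $4^L$ pieces. View each piece as a subset of $\{0,1\}^{A_j\setminus F(Y)}$, and apply Lemma 3.7 with $\gamma=1/3$ and $M=|Y|$. Its hypothesis holds by property (a) of $Y$. Call the resulting parts *$u$-fine*.

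For $S_j\in R_j$, let $F_j$ be the fixed set of its coarse part, and let $K_{ju}$ be the additional fixed set of its $u$-fine part. Both are determined by $S_j$ alone.

*2. The exceptional set.* Let $E$ consist of the inputs in $R$ for which one of the following holds.

- Fewer than $4\theta m$ indices are live. The mean is $8\theta m$, so this has probability at most $e^{-\theta m}$.
- Some $F_j$ has more than $\theta m/\ell$ elements. By Lemma 3.7(b), this has probability at most $\ell\,2^{-\theta m/(3\ell)}$.
- At least $\theta m$ indices are covered, where we replace $K_{ju}$ by the empty set if it is undefined or has more than $9L$ elements. By Lemma 3.6, this has probability at most $2^{-m}$.

Since $m\ge n/3$ and $n$ is large, $\mu(E)\le2^{-\zeta n}$.

*3. The rectangles.* For each $j$ and $u$, put into $\mathcal R$ the rectangle of inputs in $R$ with $|K_{ju}|>9L$. By Lemma 3.7(b), this condition holds on at most a fraction $4^L2^{-3L}=2^{-L}$ of each coarse part. By (∗), the rectangle has measure at most $2^{-L}\mu(R)$.

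Now fix $u$ and a vector $\mathbf w$ of $\ell$ messages. The inputs in $R$ on which $u$ receives $\mathbf w$ form a rectangle $R_{u,\mathbf w}$. On this rectangle the output of $u$ is a fixed set. Say that $u$ is *lucky on $S_j$* if the projections of its output tuples onto $\mathrm{vars}(S_j)$ all belong to $S_j$, and reveal the labels of at least $\theta m/(p\ell)$ skeleton tuples outside $F_j\cup K_{ju}$.

For fixed $\mathbf w$, this is a condition on $S_j$ alone. It therefore defines a subrectangle of $R_{u,\mathbf w}$, which we also put into $\mathcal R$. The $j$-th side of $R_{u,\mathbf w}$ is a union of $u$-fine parts. Within one such part, $A_j$, $F_j$ and $K_{ju}$ are constant. So luck is either impossible there, or it forces one pattern on a fixed set of at least $\theta m/(p\ell)$ coordinates outside $F_j\cup K_{ju}$. By Lemma 3.7(a) and (∗), the subrectangle has measure at most $2^{-\theta m/(3p\ell)}\mu(R_{u,\mathbf w})$.

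For each $u$, the rectangles $R_{u,\mathbf w}$ partition $R$. Summing and using (3), we get $|\mathcal R|\le p\ell(1+4^{\ell L})\le2^{3\ell L}$ and

$$
\sum_{R'\in\mathcal R}\mu(R')\le p\ell\big(2^{-L}+2^{-\theta m/(3p\ell)}\big)\mu(R)\le2^{-\zeta n/p}\mu(R).
$$

*4. Covering.* Take an input in $(W\cap R)\setminus E$. If some $|K_{ju}|>9L$, it lies in a rectangle of the first kind. Otherwise, at least $2\theta m$ indices $i$ are live, are not covered, and satisfy $t_j(i)\notin F_j$ for all $j$. The answer of each such index is output by some worker $u$. Since $i$ is not covered, $t_j(i)\notin K_{ju}$ for some $j$. One pair $(u,j)$ accounts for at least $\theta m/(p\ell)$ of these indices. All outputs are correct, so $u$ is lucky on $S_j$. ∎

We finish with a density-increment argument.

*Proof of Theorem 3.4.* Fix the random bits. For each of the $2^B$ values of the statistics, hardwire that value and truncate all messages to $L$ bits. It suffices to show that each of the resulting algorithms has $\mu(W)\le2^{-\Omega(n^2/(pL))}$.

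Let $\kappa=\zeta n/(12\ell pL)$, which is at most $1/4$. Among rectangles of positive measure, choose $R$ to maximize

$$
\Psi=\frac{\mu(W\cap R)}{\mu(R)^{1-\kappa}}.
$$

The whole space is a rectangle, so $\mu(W)\le\Psi$. Apply Lemma 3.8 to $R$. By maximality and the concavity of $t\mapsto t^{1-\kappa}$,

$$
\sum_{R'\in\mathcal R}\mu(W\cap R')\le\Psi\sum_{R'\in\mathcal R}\mu(R')^{1-\kappa}\le\Psi\,|\mathcal R|^\kappa\Big(\sum_{R'\in\mathcal R}\mu(R')\Big)^{1-\kappa}\le2^{\frac{\zeta n}{4p}-\frac{3\zeta n}{4p}}\,\mu(W\cap R).
$$

By (3), the last expression is at most $\mu(W\cap R)/2$. Hence $\mu(W\cap R)\le2\mu(E)\le2^{1-\zeta n}$. Finally, since $\mu(R)\ge\mu(W\cap R)$,

$$
\mu(W)\le\Psi\le\mu(W\cap R)^\kappa\le2^{\kappa(1-\zeta n)}=2^{-\Omega(n^2/(pL))}.\qquad∎
$$

### 3.3 Extensions

In a *routing algorithm*, messages are lists of input tuples, and a worker outputs an answer only if it has received all $\ell$ of its tuples. The destinations may depend on arbitrary statistics.

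Statistics are *local* if they are the transcript of a protocol among the input servers, with any number of rounds. Examples are separate sketches of the relations, or filters passed from one relation to the next.

The following proposition implies Theorem 1.2.

**Proposition 3.9.** *Under (3), a routing algorithm that computes $q$ needs $B=\Omega(n)$, and so does an algorithm with local statistics. For $n\ge p$, there is a routing algorithm with load $O(N/p)$ and local statistics of $(k-1)n\lceil\log p\rceil$ bits.*

*Proof.* Fix the random bits. For a routing algorithm, hardwire a value of the statistics and let $K_{ju}$ consist of the skeleton tuples underlying the at most $L$ tuples of $S_j$ sent to $u$. Success requires every live index to be covered. By Lemma 3.6, the success probability is at most $2^B(2^{-m}+e^{-\theta m})$.

For local statistics, the inputs with a given transcript form a rectangle. Apply Lemma 3.8 to each such rectangle, with its transcript hardwired. The rectangles partition the inputs, so the success probability is at most $2^{B-\zeta n}+2^{-\zeta n/p}$. In both cases, success with probability $2/3$ forces $B=\Omega(n)$.

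For the algorithm, color the values of one variable evenly with $p$ colors, in a fixed way. As long as some atom contains a colored variable $x$ and an uncolored variable $x'$, its input server publishes the coloring of $x'$ induced from $x$ by its matching. After $k-1$ steps, every variable is evenly colored, and all the values in any answer have the same color. Each tuple is sent to the worker named by the color of its first attribute. ∎

## 4 Queries of Larger Depth

For $r(q)\ge3$, the two bounds in Theorem 1.1 differ. We first show that the upper bound is an instance of a general simulation. We then prove a matching lower bound for view-based algorithms.

### 4.1 Statistics in Place of Rounds

In a multi-round algorithm, as in [3], the input servers send messages in the first round only. Afterwards the workers send messages to each other.

**Theorem 4.1.** *Fix $r\ge2$, $0<\varepsilon<1$ and $\delta>0$. There is a $c$ such that the following holds for large $p$. Let $\mathcal A$ be an $r$-round algorithm, for any problem and with arbitrary messages, that has a constant number of input servers and $P\ge p^c$ workers. Suppose each worker receives at most $M$ bits per round, and put $T=PM\log P$. Then a one-round algorithm on $p$ workers reproduces the output of $\mathcal A$, except with probability $e^{-\Omega(p)}$, with*

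$$
L=O\big(T/p^{1-\varepsilon-\delta}\big),\qquad B=O\big(T/p^{\varepsilon/(r-1)-\delta}\big).
$$

*Proof.* Call the workers of $\mathcal A$ *machines*. Let each machine resend to itself everything it has received, and tag each nonempty message with its sender, receiver and length. The inbox of a machine in a round then has at most $M'=O(M\log P)$ bits. Together with the shared random bits, it determines the machine's next messages or its output.

Take $\eta$ and $c$ as in Proposition 3.2. Let $\beta=\varepsilon/(r-1)$ and $a_i=1-\varepsilon+(i-1)\beta$, so that $a_r=1$. At each stage $i<r$, give every machine an independent random cell with $d=\lfloor a_iD\rfloor$ positions. A worker *runs* the machine at that stage if it owns the cell. At stage $r$, each machine is run by one random worker. A given worker runs a given machine at stage $i$ with probability $O(p^{2\eta-a_i})$.

We ensure that each worker learns the round-$i$ inbox of every machine it runs at stage $i$. For $i=1$, the input servers send these inboxes, and the Chernoff bound gives the stated load.

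To pass from $i$ to $i+1$, call a machine *heavy* if it sends more than $pM'$ bits in round $i+1$. There are at most $P/p$ heavy machines. We list their names and round-$i$ inboxes in the statistics, using $O(T/p)$ bits.

Let $y_{g,u}$ hold the round-$(i+1)$ messages sent by the other machines with cell $g$ to the machines that $u$ runs at stage $i+1$. We apply the Chernoff bound twice.

- Over the choices at stage $i$, the non-heavy machines of a cell send at most $2s$ bits, where $s=PM'/|G|^d$. Here the summands are at most $pM'$.
- Over the choices at stage $i+1$, the string $y_{g,u}$ then has $O(sp^{2\eta-a_{i+1}})$ bits. Here the summands are at most $M'$.

Since $s\ge p^2M'$, all these bounds hold except with probability $e^{-\Omega(p)}$. A worker can compute $y_{g,u'}$ for every cell $g$ it owns and every $u'$. So Lemma 3.3(b) completes the next inboxes with $O(Tp^{a_i+2\eta-a_{i+1}})=O(T/p^{\beta-\delta})$ bits. ∎

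Suppose that $q$ has an $r$-round algorithm with load $O(N/P)$ whenever $n$ exceeds some fixed power of $P$. Then $(\varepsilon,\varepsilon/(r-1))$ is achievable. By Lemma 2.1(b), an unrestricted version of Theorem 1.3 would give $r\ge r(q)$ for arbitrary messages, even on inputs much larger than the number of servers. We know of no such lower bound.

### 4.2 A Lower Bound for View-Based Algorithms

#### 4.2.1 View-Based Algorithms

A *view* consists of a connected subquery $q'$, a *region* $X\subseteq[n]^{\mathrm{vars}(q')}$ and a *length* $w\ge1$. Its *value* is the list of tuples in $q'(I)\cap X$, written as a string of $w$ bits.

Once its random bits are fixed, a *view-based* algorithm has a finite indexed family of views. The statistics are a function of their values, and the run fails if some value does not fit in its length. Each worker has a fixed list of distinct members of the family. It obtains their values in order, each in one of three ways.

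1. **Receive.** The subquery is an atom, and its input server sends the value. The length counts towards the load.
2. **Evaluate.** For every $t\in X$ there are earlier views $(q_i,X_i)$ on the list such that $\bigcup_iq_i=q'$ and the projection of $t$ onto each $q_i$ lies in $X_i$.
3. **Decode.** The value is computed from the statistics and the earlier values on the list. The rule must remain correct when the values of all views are replaced by arbitrary strings of the same lengths.

Each worker outputs the values of its views over $q$.

The algorithm of Proposition 3.2 is view-based. A worker receives what it wants at the leaves, evaluates the packets of the cells it owns, decodes its remaining packets, and finally evaluates its part of the root.

#### 4.2.2 A Lower Bound

The next theorem, together with Proposition 3.2 and Lemma 2.1(b), proves Theorem 1.3.

**Theorem 4.2.** *If $\tau_{\varepsilon,\beta}(q)>1$, there is a $\delta>0$ such that, for large $p$ and $n\ge p$, no view-based algorithm computes $q$ with $L\le n/p^{1-\varepsilon-\delta}$ and $B\le n/p^{\beta-\delta}$.*

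Suppose that there is such an algorithm, with $\delta<\beta/2$. As input we use skeletons without labels. That is, the $\phi_x$ are now random permutations of $[n]$, and $S_j=\{t_j(i):i\in[n]\}$. The answers to a connected subquery $q'$ are then exactly the $n$ tuples $(\phi_x(i))_{x\in\mathrm{vars}(q')}$. Fix the random bits so that the algorithm succeeds with probability at least $2/3$ on this distribution. Write $\mathrm{vol}(X)=|X|/n^{|\mathrm{vars}(q')|}$.

Part (c) of the next lemma is the acyclicity argument of index coding [2].

**Lemma 4.3.** *(a) The regions of the views over $q$ on the workers' lists have a union of volume at least $2/3$.*

*(b) Every view satisfies $\mathrm{vol}(X)=O(w/n)$.*

*(c) Concatenate the lists of any sequence of workers. The views whose first occurrence is a decoding step have total length at most $B$.*

*Proof.* (a) The answer with index 1 is uniformly distributed, and on success it lies in this union.

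(b) The number $Z$ of tuples in the value has mean $n\,\mathrm{vol}(X)\le n$. Two distinct indices both contribute with probability at most $(1+O(1/n))\,\mathrm{vol}(X)^2$, so $\mathrm{Var}(Z)=O(\mathbf E Z)$. Since $Z\le w$ with probability at least $2/3$, Chebyshev's inequality gives $\mathbf EZ=O(w)$.

(c) Fix arbitrary strings for all other views. Going along the concatenated list, the statistics determine the strings of the views in question one after another. So the map from these strings to $\{0,1\}^B$ is injective. ∎

For a worker $u$ and a connected subquery $q'$, we define three sets of tuples over $\mathrm{vars}(q')$.

- $\mathrm{Dec}_u(q')$ is the union of the regions of the views over $q'$ that $u$ decodes.
- $\mathrm{Got}_u(q')$ is the union of the regions of those that it decodes or receives.
- If $q'$ is an atom, $\mathrm{Join}_u(q')$ is the union of the received regions. Otherwise, it is the set of tuples $t$ for which there is a cover $\mathcal C$ of $q'$ such that $t$ projects into $\mathrm{Got}_u(q'')$ for every $q''\in\mathcal C$.

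Every view over $q'$ on the list of $u$ has its region inside $\mathrm{Dec}_u(q')\cup\mathrm{Join}_u(q')$. This follows by induction along the list. Indeed, in an evaluation step, either some $q_i$ equals $q'$, or we obtain a suitable cover by replacing each $q_i$ by its own cover where necessary.

**Lemma 4.4.** *For every connected subquery $q'$ there is a set $E(q')$ of volume $O(p^{-\delta})$ such that, for every worker $u$,*

$$
\mathrm{vol}\big(\mathrm{Join}_u(q')\setminus E(q')\big)\le p^{-\tau(q')+O(\delta)},\qquad
\mathrm{vol}\big(\mathrm{Dec}_u(q')\setminus E(q')\big)\le p^{-\tau(q')-\beta+O(\delta)}.
$$

*The constants in $O(\delta)$ depend only on $q$.*

*Proof.* We use induction on the number of atoms. Note that the two bounds imply $\mathrm{vol}(\mathrm{Got}_u(q')\setminus E(q'))\le p^{-\pi(q')+O(\delta)}$.

Let $E_0$ be the set of tuples that project into $E(q'')$ for some proper connected subquery $q''$ of $q'$. Its volume is $O(p^{-\delta})$. We claim that

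$$
\mathrm{vol}(\mathrm{Join}_u(q')\setminus E_0)\le\lambda\quad\text{for all }u,\qquad\text{where }\lambda=p^{-\tau(q')+O(\delta)}.
$$

For an atom, this follows from Lemma 4.3(b) and the bound on the load. Otherwise, fix a cover $\mathcal C$. By duality in (1), the hypergraph of $\mathcal C$ has a fractional edge packing $f$ with $\sum_{q''}f_{q''}\pi(q'')\ge\tau(q')$. Apply (2) to the coordinates of a uniform tuple. The tuples outside $E_0$ that arise from $\mathcal C$ have volume at most

$$
\prod_{q''\in\mathcal C}\mathrm{vol}\big(\mathrm{Got}_u(q'')\setminus E(q'')\big)^{f_{q''}}\le p^{-\tau(q')+O(\delta)}.
$$

There are only constantly many covers, so the claim follows.

Now start with $E=E_0$. As long as some worker $u$ has $\mathrm{vol}(\mathrm{Dec}_u(q')\setminus E)>\lambda p^{2\delta-\beta}$, select it and add $\mathrm{Dec}_u(q')\cup\mathrm{Join}_u(q')$ to $E$. Let $E(q')$ be the final set. Both inequalities hold for it, and it remains to bound its volume.

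When $u$ is selected, $E$ contains the region of every view over $q'$ listed by an earlier selected worker. Hence the tuples of $\mathrm{Dec}_u(q')\setminus E$ lie in views that $u$ decodes and that no earlier selected worker lists. By Lemma 4.3(b) and (c), these sets have total volume $O(B/n)=O(p^{\delta-\beta})$ over the whole process.

So only $O(p^{-\delta}/\lambda)$ workers are selected, and their sets $\mathrm{Join}_u(q')$ add volume $O(p^{-\delta})$. Since $\delta<\beta/2$, we conclude that $\mathrm{vol}(E(q'))=O(p^{-\delta})$. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.4 to $q$ and sum over the workers. With Lemma 4.3(a), this gives

$$
\tfrac23\le O(p^{-\delta})+2p^{1-\tau(q)+O(\delta)}.
$$

Since $\tau(q)>1$, this is false when $\delta$ is small and $p$ is large. ∎

## 5 Conclusion

We have studied how statistics trade against replication in one round, on matching databases whose size is a large power of the number of servers. Routing algorithms and local statistics need $\Omega(n)$ bits to improve on the space exponent $1-1/\tau^*$. With coding, polynomially fewer bits lower it to any $\varepsilon>0$. For queries of depth two, the optimal size is $n/p^\varepsilon$, up to factors $p^\delta$, among all algorithms. For deeper queries we have determined the tradeoff only among view-based algorithms, and the chain $L_5$ is a small case in which the unrestricted answer is unknown.
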